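\documentclass[twocolumn,pre]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Iu}{\mathcal{I}^{(u)}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\fp}{\hfill$\square$\par}

\begin{document}
\title{Asymptotically sharp lower bound on the rate of mutual information\\
in autonomous sensory networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\parskip 1mm

\begin{abstract}
Barato, Hartich and Seifert bounded the rate of mutual information $\I$ between a signal and a sensor by an explicit quantity $\Iu$. We determine how far $\I$ can lie below this bound. We fix a finite irreducible Markov signal in which every transition has a reverse, and minimize $\I/\Iu$ over all finite sensors without feedback whose escape rates are at most $\Lambda$. For $\Lambda\to\infty$ the answer is governed by the diameter $D$ of the signal's transition graph. With $L_n$ the $n$-fold iterated logarithm of $\Lambda$, the infimum is asymptotic to $rL_\ell/\Lambda$ for $D=2\ell-1$ and to $rL_\ell/(\Lambda L_{\ell+1})$ for $D=2\ell$, where $r$ is an explicit constant. For networks obeying detailed balance it is asymptotic to an explicit multiple of $(\ln\Lambda)/\Lambda$, whatever the diameter. We also calculate $\I$ exactly for the four-state toy model of these authors with positive rates, and find all such rates for which their bound is attained.
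\end{abstract}

\maketitle

\section{Introduction}

A cell can respond to its surroundings only to the extent that its internal chemistry depends on them. If the surroundings fluctuate, this dependence is measured by the rate of mutual information $\I$ between the external and the internal time series \cite{tostevin09}. The rate is hard to calculate even for a Markov network with a few states, because the internal process on its own is a hidden Markov process \cite{blackwell57}.

Barato, Hartich and Seifert \cite{bhs} studied $\I$ for a sensor whose transition rates depend on an autonomous Markov signal, and found that it can exceed the thermodynamic entropy production. Their analytical result is an upper bound $\Iu$ that requires only the rates and the stationary distribution. The lower bounds produced by the same method vanish in continuous time. They therefore obtained $\I$ from simulations and posed its exact calculation as an open problem. How much is lost by using $\Iu$ in place of $\I$?

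We answer this question for a fixed finite signal in which every transition has a reverse, and for sensors with any finite number of states and escape rates at most $\Lambda$. Our main result is the smallest possible value of $\I/\Iu$ for $\Lambda\to\infty$, including the prefactor. One might expect the order $(\ln\Lambda)/\Lambda$, since $\Iu$ can grow linearly in $\Lambda$, while timing a jump of the signal to within $1/\Lambda$ yields only $\ln\Lambda$ units of information. This expectation is correct for equilibrium networks and for signals that can jump between any two states. For every other signal in our class, a driven sensor reaches a ratio of smaller order. The logarithm is then replaced by iterated logarithms, with the number of iterations set by the diameter of the signal's graph. In addition, we solve the open problem of Ref.~\cite{bhs} for the toy model introduced there.

Earlier work provides limiting cases and a weaker lower bound. It was argued in Ref.~\cite{bhs2} that $\Iu$ is saturated for a fast signal. The learning rate bounds $\I$ from below \cite{hartich14,hartich16}, but it vanishes in equilibrium, where $\I$ can be positive, and so cannot control $\I/\Iu$. For a fixed observation channel and a slow signal, the single logarithm is known from filtering and information theory \cite{khasminskii96,peres11}. Here the estimate must be uniform over all sensors, including those that adapt their measurement to the signal. Exact values of $\I$ are available for Poisson-type channels with a renewal structure \cite{sinzger20,gehri24}, which the toy model has when its error rate is zero. For a given model, $\I$ can also be computed by Monte Carlo methods \cite{bhs2,reinhardt23}.

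Section \ref{sec2} solves the toy model. Section \ref{sec3} defines the general problem and states the main theorem. The lower bound is proved in section \ref{sec4}, and matching sensors are constructed in section \ref{sec5}. Section \ref{sec6} treats equilibrium networks, and section \ref{sec7} lists what remains open.

\section{Toy model}
\label{sec2}

In the toy model of Ref.~\cite{bhs}, the signal $X$ and the sensor $Y$ have two states each. The signal flips with rate $\gamma$. The sensor flips with rate $k_+$ if it disagrees with the signal and with rate $k_-$ if it agrees. For $k_+>k_->0$ we define $g$, $h$ and $a>0$ by
\begin{gather}
\sinh g=\frac{k_+-k_-}{2\gamma},\qquad h=\frac12\ln\frac{k_+}{k_-},\nonumber\\
2a+1=\frac{2\gamma+k_++k_-}{2\gamma\cosh g},
\end{gather}
and we put
\begin{equation}
S(x)=\frac{\cosh(x/2)\,\big|\sinh[(x-g)/2]\big|^{a}}{\cosh^{a+1}[(x+g)/2]}.
\end{equation}

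\begin{theorem}\label{th1}
Let $k_+>k_->0$. If $k_+k_-\neq\gamma^2$, then
\begin{gather}
\I=\gamma\int x\tanh(x/2)\,p(x)\,dx<\Iu,\label{exact}\\
p(x)\propto\frac{S(x)\,S(2h-x)}{|\sinh x-\sinh g|},\label{density}
\end{gather}
where $p$ is a probability density on the interval with end points $g$ and $2h-g$. If $k_+k_-=\gamma^2$, then $\I=\Iu=\gamma h\tanh(h/2)$.
\end{theorem}

\pf Let $x$ be the logarithm of the odds that signal and sensor agree, given the entire past of the sensor. Equation (\ref{Ipsi}) below reads $\I=\gamma\av{x\tanh(x/2)}$, so we need the stationary law of $x$. By Bayes' rule, between jumps of the sensor
\begin{equation}
\dot x=u(x)\equiv2\gamma(\sinh g-\sinh x).
\end{equation}
Jumps occur with rate $\lambda(x)=(k_++k_-e^x)/(1+e^x)$ and send $x$ to $2h-x$. The model is solvable because this map is a reflection.

The distance from $x$ to the interval in the theorem is unchanged by jumps and decays between jumps at least with rate $2\gamma$. In the stationary state it is therefore zero. The condition $k_+k_-=\gamma^2$ is equivalent to $g=h$. In that case $x=h$ always, the present state of the sensor determines the posterior, and Eq.~(\ref{Ichi}) gives $\I=\Iu$.

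Now let $g\neq h$. For every smooth function $F$,
\begin{equation}
\big\langle u(x)F'(x)+\lambda(x)[F(2h-x)-F(x)]\big\rangle=0.
\label{stat}
\end{equation}
Thus the law of $x$, multiplied by $u$, has a distributional derivative that is a finite measure. This product therefore has a density $J$ of bounded variation, and $x$ has the density $p=J/u$, apart from a possible atom at $g$. By Eq.~(\ref{stat}) such an atom would make $J$ discontinuous at $g$. However, both one-sided limits of $J$ vanish there, since $J/u$ is integrable. Hence there is no atom.

Functions $F$ that are symmetric about $h$ give $J(x)=J(2h-x)$. Inside the interval, Eq.~(\ref{stat}) then becomes the ordinary differential equation
\begin{equation}
J'(x)=\left[\frac{\lambda(2h-x)}{u(2h-x)}-\frac{\lambda(x)}{u(x)}\right]J(x).
\end{equation}
Direct differentiation shows that
\begin{align}
u\,S'/S&=\gamma\sinh g\tanh(x/2)+\gamma-\gamma(2a+1)\cosh g\nonumber\\
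&=-\lambda .
\end{align}
Hence $J\propto S(x)S(2h-x)$, which is Eq.~(\ref{density}). The inequality in (\ref{exact}) is strict because $x$ has a density and the function $\chi_i$ in Eq.~(\ref{Ichi}) is strictly concave for $k_+\neq k_-$.\fp

The reduction to a first-order equation is the one familiar from flows driven by dichotomous noise \cite{horsthemke84}.

The toy model shows both extremes. On the curve $k_+k_-=\gamma^2$ the upper bound is exact. On the other hand, let $k_+\to\infty$ with $\gamma$ and $k_-/k_+\in(0,1)$ fixed. Then $|x|\le g$, so that $\I\le\gamma g\sim\gamma\ln(k_+/\gamma)$, whereas Eq.~(1) of Ref.~\cite{bhs} gives
\begin{equation}
\Iu\sim\frac{k_+k_-}{k_++k_-}\ln\frac{(k_++k_-)^2}{4k_+k_-}.
\end{equation}
The ratio $\I/\Iu$ is thus at most of order $(\ln k_+)/k_+$. We now ask whether other sensors can make it smaller.

\section{General framework}
\label{sec3}

\subsection{Model and main result}

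The signal $X$ is an irreducible Markov jump process with $\Omega\ge2$ states, rates $w^{\alpha\beta}$ and stationary distribution $\pi$. We set $w^{\alpha\alpha}=0$ and assume that $w^{\alpha\beta}>0$ implies $w^{\beta\alpha}>0$, as is needed for a finite entropy production. Detailed balance is not assumed. The allowed transitions form a connected undirected graph, whose diameter we call $D$.

A sensor $Y$ has finitely many states and jumps from $i$ to $j\neq i$ with rate $w^\alpha_{ij}\ge0$ while $X=\alpha$. The joint process is irreducible and stationary. We write $P_i$ for the probability of $Y=i$ and $\nu_i$ for the conditional distribution of $X$ given $Y=i$. The rate $\I$ is the limit, for $T\to\infty$, of the mutual information between the two paths on $[0,T]$ divided by $T$.

Let $d(a\|b)=a\ln(a/b)-a+b\ge0$. For a distribution $\mu$ of the signal we define
\begin{align}
\lambda_{ij}(\mu)&=\sum_\alpha\mu^\alpha w^\alpha_{ij},\\
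\chi_i(\mu)&=\sum_{j\neq i}\sum_\alpha\mu^\alpha\,d\big(w^\alpha_{ij}\|\lambda_{ij}(\mu)\big).
\end{align}
The upper bound of Ref.~\cite{bhs} is
\begin{equation}
\I\le\Iu=\sum_iP_i\,\chi_i(\nu_i).
\end{equation}
For a fixed signal we study
\begin{equation}
\varrho(\Lambda)=\inf\,\I/\Iu ,
\end{equation}
where the infimum runs over all sensors with $\Iu>0$ and $\sum_jw^\alpha_{ij}\le\Lambda$ for all $i$ and $\alpha$. The number of sensor states is not restricted.

We fix a unit of time and put $L_1=\ln\Lambda$ and $L_{n+1}=\ln L_n$. With $\ell=\lceil D/2\rceil$, let
\begin{equation}
G=\begin{cases}L_\ell&\text{if }D=2\ell-1,\\ L_\ell/L_{\ell+1}&\text{if }D=2\ell.\end{cases}
\end{equation}

To define the prefactor, consider a partition $\cP$ of the signal states into at least two blocks. The \emph{depth} $n_\alpha\ge1$ of a state is its graph distance from the complement of its block. A transition $\alpha\to\beta$ is \emph{outward} if it begins a shortest path from $\alpha$ out of its block. Let $q_\alpha>0$ be the total rate of outward transitions from $\alpha$. The depth $n_B$ of a block is the largest depth of its states, and $q_B$ is the smallest $q_\alpha$ among its deepest states.

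For odd $D$, consider the partitions with at least two blocks of depth $\ell$. Each of them defines a unique positive root of
\begin{equation}
\sum_{B:\,n_B=\ell}e^{-q_B/r}=1,
\label{rodd}
\end{equation}
and $r$ is the smallest of these roots. Such partitions exist: take the ball of radius $\ell-1$ around one of two states at distance $D$, and its complement. Equation (\ref{rodd}) has the form of Shannon's equation for the capacity of a noiseless channel with symbol durations $q_B$ \cite{shannon48}. For even $D$, we put
\begin{equation}
r=\min_{\mathrm{dist}(\alpha,\beta)=D}\ \ \sum_{\beta':\,\mathrm{dist}(\alpha,\beta')=D-1}w^{\beta\beta'}.
\label{reven}
\end{equation}

\begin{theorem}\label{th2}
For every fixed signal of the above kind, as $\Lambda\to\infty$,
\begin{equation}
\varrho(\Lambda)=[r+o(1)]\,\frac{G}{\Lambda}.
\end{equation}
This asymptotic value is reached by sensors with at most $2\Omega+2$ states and with all rates positive.
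\end{theorem}

As an example, let the signal be the configuration of $N$ independent receptors, each of which flips with rate $\gamma$. The graph is a hypercube and $D=N$. For even $N$, Eq.~(\ref{reven}) gives $r=N\gamma$. For odd $N$ the admissible partitions consist of two opposite Hamming balls, and $r=N\gamma/\ln2$. For one, two and three receptors, $\Lambda\varrho(\Lambda)$ is therefore asymptotic to
\begin{equation}
\frac{\gamma\ln\Lambda}{\ln2},\qquad\frac{2\gamma\ln\Lambda}{\ln\ln\Lambda},\qquad\frac{3\gamma\ln\ln\Lambda}{\ln2}.
\label{receptors}
\end{equation}

\subsection{Two expressions for the rate}

Let $\mu_t$ be the conditional distribution of $X_t$ given the sensor's path on $(-\infty,t]$. This posterior is a stationary process, and its mean given $Y_t=i$ is $\nu_i$. Let $Q$ be the generator of the signal. While the sensor stays in $i$, Bayes' rule gives
\begin{equation}
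\dot\mu^\alpha=(\mu Q)^\alpha-\mu^\alpha\sum_j\big[w^\alpha_{ij}-\lambda_{ij}(\mu)\big].
\label{flow}
\end{equation}
Given the sensor's past, a jump to $j$ has rate $\lambda_{ij}(\mu)$, and it multiplies $\mu^\alpha$ by $w^\alpha_{ij}/\lambda_{ij}(\mu)$.

By the likelihood formula for point processes \cite{bremaud81,moor23}, the mutual information between the paths on $[0,T]$ equals that between $X_0$ and $Y_0$ plus $\int_0^T\av{\chi_{Y_t}(\mu_t')}\,dt$, where $\mu'_t$ is the posterior given the sensor's path on $[0,t]$. Since $\chi_i$ is bounded and continuous, stationarity and martingale convergence yield
\begin{equation}
\I=\av{\chi_Y(\mu)}.
\label{Ichi}
\end{equation}

For the second expression, put $f^\alpha=\mu^\alpha/\pi^\alpha$ and
\begin{align}
K(\mu)&=\sum_\alpha\mu^\alpha\ln f^\alpha,\\
\psi(\mu)&=\sum_{\alpha,\beta}\pi^\alpha w^{\alpha\beta}\,d(f^\alpha\|f^\beta)\ge0 .
\label{psi}
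\end{align}
Stationarity of $\pi$ implies $\psi=-\sum_\alpha(\mu Q)^\alpha\ln f^\alpha$. Between jumps $\mu$ is strictly positive, and Eq.~(\ref{flow}) gives $\dot K=-\psi-M$, with the bounded term
\begin{equation}
M=\sum_{j,\alpha}\mu^\alpha\big[w^\alpha_{ij}-\lambda_{ij}(\mu)\big]\ln f^\alpha .
\end{equation}
Jumps change $K$ at the mean rate $\chi_i+M$. As $K$ is bounded and $\av K$ is constant, $\av\psi=\av{\chi_Y}$, that is,
\begin{equation}
\I=\av{\psi(\mu)}.
\label{Ipsi}
\end{equation}
This is the known balance between the information that a filter gains and the information that becomes obsolete \cite{mitter05,hartich16}.

The function $\chi_i$ is concave and $\psi$ is convex. Jensen's inequality turns Eq.~(\ref{Ichi}) into $\I\le\Iu$, and Eq.~(\ref{Ipsi}) into the bound by the learning rate. Our method is to use both expressions together. For a sensitive sensor, $\chi_i$ is small only if the posterior is sharp, and a sharp posterior makes $\psi$ large.

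\subsection{A bound for all values of $\Lambda$}

Let $\omega$ be the largest constant with $\psi\ge\omega K$. This modified logarithmic Sobolev constant is positive for every finite irreducible chain \cite{diaconis96,bobkov06}. It equals $4\gamma$ for the signal of the toy model. The second derivative of $-\chi_i$ in a direction $\xi$ satisfies
\begin{equation}
\sum_j\frac{\big(\sum_\alpha\xi^\alpha w^\alpha_{ij}\big)^2}{\lambda_{ij}(\mu)}\le\Lambda\sum_\alpha\frac{(\xi^\alpha)^2}{\mu^\alpha}
\end{equation}
by the Cauchy--Schwarz inequality. Hence $\chi_i+\Lambda K$ is convex, and Jensen's inequality gives $\I+\Lambda\av K\ge\Iu$. Together with $\I\ge\omega\av K$ this proves
\begin{equation}
\I\ge\frac{\omega}{\omega+\Lambda}\,\Iu .
\label{finite}
\end{equation}
This makes the saturation for fast signals \cite{bhs2} quantitative. For large $\Lambda$ it misses the diverging factor $G$, to which we now turn.

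\section{Lower bound}
\label{sec4}

From here on, $c$ and $C$ denote positive constants that depend only on the signal. We fix $\epsilon\in(0,1/4)$. The phrase ``for large $\Lambda$'' refers to a threshold that depends only on $\epsilon$ and the signal.

For a given sensor state $i$, the quantity
\begin{equation}
R_{\alpha\beta}=\sum_j\Big(\sqrt{w^\alpha_{ij}}-\sqrt{w^\beta_{ij}}\Big)^2
\end{equation}
measures how fast the sensor distinguishes $\alpha$ from $\beta$. Its square root obeys the triangle inequality. The first lemma is a version of the usual comparison between relative entropy and Hellinger distance.

\begin{lemma}\label{le1}
For every distribution $\mu$ and all $\alpha\neq\beta$,
\begin{equation}
\chi_i(\mu)\ge\tfrac12\min(\mu^\alpha,\mu^\beta)\,R_{\alpha\beta}.
\label{chilow}
\end{equation}
Moreover, $\chi_i(\mu)\le C\max R_{\alpha\beta}$, where the maximum runs over the support of $\mu$.
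\end{lemma}

\pf From $\ln y\le y-1$ with $y=\sqrt{b/a}$ we get $d(a\|b)\ge(\sqrt a-\sqrt b)^2$. Keeping only the terms $\alpha$ and $\beta$ in $\chi_i$ and using $s^2+t^2\ge(s-t)^2/2$ gives Eq.~(\ref{chilow}). Conversely,
\begin{equation}
d(a\|b)\le C(\sqrt a-\sqrt b)^2\big[1+\ln\max(1,a/b)\big],
\end{equation}
because the ratio of the two sides is a continuous function of $a/b$ with finite limits at $0$, $1$ and $\infty$. We have $w^\alpha_{ij}/\lambda_{ij}\le1/\mu^\alpha$ and $\mu^\alpha(1-\ln\mu^\alpha)\le1$. Hence $\chi_i\le C\sum_{\alpha,j}(\sqrt{w^\alpha_{ij}}-\sqrt{\lambda_{ij}})^2$, with $\alpha$ in the support. Since $\lambda_{ij}$ is an average of the $w^\beta_{ij}$ over the support, the sum over $j$ is at most $\sum_\beta R_{\alpha\beta}$, again with $\beta$ in the support.\fp

For a partition $\cP$ with at least two blocks we define
\begin{align}
A(\mu)&=\sum_\alpha\mu^\alpha q_\alpha L_{n_\alpha},\\
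H(\mu)&=-\sum_{B\in\cP}\mu(B)\ln\mu(B).
\end{align}
The next lemma is the central step. Its right-hand side is linear in $\mu$, so we can average it without knowing the law of the posterior.

\begin{lemma}\label{le2}
Suppose that $R_{\alpha\beta}\ge R_0\equiv\Lambda/L_1^2$ whenever $\alpha$ and $\beta$ lie in different blocks. Then, for large $\Lambda$ and all $\mu$,
\begin{equation}
\psi(\mu)+\epsilon\chi_i(\mu)\ge(1-2\epsilon)A(\mu).
\end{equation}
\end{lemma}

\pf Put $s_n=(1-\epsilon)L_n$. All terms in Eq.~(\ref{psi}) are nonnegative, and we keep only the outward transitions $\alpha\to\beta$.

First let $n_\alpha=n\ge2$, so that $n_\beta=n-1$. The inequality $d(a\|b)\ge as-b(e^s-1)$ holds for every real $s$. With $s=s_n$ it gives
\begin{equation}
\pi^\alpha w^{\alpha\beta}d(f^\alpha\|f^\beta)\ge\mu^\alpha w^{\alpha\beta}s_n-C\mu^\beta L_{n_\beta}^{1-\epsilon}.
\label{deep}
\end{equation}

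Next let $n_\alpha=1$, so that $\beta$ lies in another block. We claim that
\begin{equation}
\pi^\alpha w^{\alpha\beta}d(f^\alpha\|f^\beta)+\frac{\epsilon}{\Omega^2}\chi_i(\mu)\ge\mu^\alpha w^{\alpha\beta}s_1.
\label{shallow}
\end{equation}
If $f^\beta\le e^{-s_1-1}f^\alpha$, then $d(f^\alpha\|f^\beta)\ge f^\alpha s_1$ and the first term suffices. Otherwise $\min(\mu^\alpha,\mu^\beta)\ge c\mu^\alpha\Lambda^{\epsilon-1}$. Equation (\ref{chilow}) then gives $\chi_i\ge c\mu^\alpha\Lambda^\epsilon/L_1^2$, and the second term suffices for large $\Lambda$.

There are fewer than $\Omega^2$ outward transitions. Summing Eqs.~(\ref{deep}) and (\ref{shallow}) over them yields
\begin{equation}
\psi+\epsilon\chi_i\ge(1-\epsilon)A(\mu)-C\sum_\beta\mu^\beta L_{n_\beta}^{1-\epsilon}.
\end{equation}
Every $q_\beta$ is positive and every $L_{n_\beta}$ diverges. The subtracted term is thus at most $\epsilon A(\mu)$ for large $\Lambda$.\fp

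The diameter enters through the comparison of $A$ with $H$.

\begin{lemma}\label{le3}
For large $\Lambda$, every partition with at least two blocks and every distribution $\nu$,
\begin{equation}
rG\,H(\nu)\le(1+\epsilon)A(\nu).
\end{equation}
\end{lemma}

\pf There are finitely many partitions, so we may fix one. For large $\Lambda$ we have $A(\nu)\ge\sum_B\nu(B)q_BL_{n_B}$. Put $t_B=(1+\epsilon)q_BL_{n_B}/(rG)$. By Gibbs' inequality,
\begin{equation}
H(\nu)\le\sum_B\nu(B)t_B+\ln\sum_Be^{-t_B},
\end{equation}
so it is enough to show $\sum_Be^{-t_B}\le1$.

Let $\alpha$ and $\beta$ lie in different blocks. On a shortest path between them, the first $n_\alpha$ states belong to the block of $\alpha$ and the last $n_\beta$ states to the block of $\beta$. Therefore
\begin{equation}
n_\alpha+n_\beta\le\mathrm{dist}(\alpha,\beta)+1\le D+1.
\label{depths}
\end{equation}
A block of depth less than $\ell$ has $t_B\ge cL_{\ell-1}/L_\ell$. Since $L_{\ell-1}=e^{L_\ell}$, it contributes $o(1/L_\ell)$ to the sum.

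Suppose first that no block is deeper than $\ell$. For even $D$, all $t_B$ diverge and the sum tends to zero. For odd $D$, it tends to $\sum_{n_B=\ell}e^{-(1+\epsilon)q_B/r}$. This limit is less than one, trivially if it has at most one term and by the definition of $r$ otherwise.

Suppose now that a block $B$ is deeper than $\ell$. By Eq.~(\ref{depths}) it is the only one. From $t_B\ge c/L_\ell$ we get $e^{-t_B}\le1-c/L_\ell$, with a new constant $c$. It remains to show that every block $B'$ of depth $\ell$ contributes $o(1/L_\ell)$. By Eq.~(\ref{depths}), such a block exists only if $D=2\ell$ and $n_B=\ell+1$, and then deepest states $\alpha\in B$ and $\beta\in B'$ are at distance $D$. Every shortest path from $\beta$ to $\alpha$ is in $B$ after $\ell$ steps, so its first step is outward. Equation (\ref{reven}) gives $q_{B'}\ge r$, and hence $e^{-t_{B'}}\le e^{-(1+\epsilon)L_{\ell+1}}=L_\ell^{-1-\epsilon}$.\fp

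We can now prove the lower bound in Theorem \ref{th2}. We claim that for large $\Lambda$ every state $i$ of every admissible sensor satisfies
\begin{equation}
\av{\psi+\epsilon\chi_i}_i\ge\frac{1-2\epsilon}{1+2\epsilon}\,\frac{rG}{\Lambda}\,\chi_i(\nu_i),
\label{state}
\end{equation}
where $\av{\cdot}_i$ is the average given $Y=i$. Link two signal states if $R_{\alpha\beta}<R_0$, whether or not the signal can jump between them, and let $\cP$ consist of the connected components. Then $R_{\alpha\beta}\ge R_0$ between blocks and $R_{\alpha\beta}\le\Omega^2R_0$ within a block.

Suppose there is one block, and let $R$ be the largest $R_{\alpha\beta}$. If some $f^\alpha\le1/2$, then $\psi\ge\omega K\ge c$. Otherwise $\chi_i(\mu)\ge cR$ by Eq.~(\ref{chilow}). Since $R\le\Omega^2R_0$, both cases give
\begin{equation}
\psi+\epsilon\chi_i\ge c\epsilon\,\frac{R}{R_0}\ge c\epsilon\,\frac{L_1^2}{\Lambda}\,\chi_i(\nu_i),
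\end{equation}
where the last step uses Lemma \ref{le1} and changes $c$. As $G\le L_1$, Eq.~(\ref{state}) follows.

Suppose there are several blocks. Lemma \ref{le2} and the linearity of $A$ give
\begin{equation}
\av{\psi+\epsilon\chi_i}_i\ge(1-2\epsilon)A(\nu_i).
\label{half}
\end{equation}
Let $\nu_i^B$ be $\nu_i$ conditioned on the block $B$, and write $\lambda^B_{ij}=\lambda_{ij}(\nu_i^B)$. Then
\begin{equation}
\chi_i(\nu_i)=\sum_B\nu_i(B)\Big[\chi_i(\nu_i^B)+\sum_j\lambda^B_{ij}\ln\frac{\lambda^B_{ij}}{\lambda_{ij}(\nu_i)}\Big].
\end{equation}
The first term in the bracket is at most $CR_0$ by Lemma \ref{le1}. The argument of the logarithm is at most $1/\nu_i(B)$, and $\sum_j\lambda^B_{ij}\le\Lambda$. With Lemma \ref{le3} and $A\ge c$ we obtain
\begin{equation}
\frac{rG}{\Lambda}\chi_i(\nu_i)\le rGH(\nu_i)+\frac{C}{L_1}\le(1+2\epsilon)A(\nu_i).
\label{otherhalf}
\end{equation}
Equations (\ref{half}) and (\ref{otherhalf}) prove Eq.~(\ref{state}).

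Finally, we average Eq.~(\ref{state}) over $i$. By Eqs.~(\ref{Ichi}) and (\ref{Ipsi}), its left-hand side becomes $(1+\epsilon)\I$. Since $\epsilon$ is arbitrary, $\varrho(\Lambda)\ge[r-o(1)]G/\Lambda$.

\section{Sensors that attain the bound}
\label{sec5}

The idea of the construction is as follows. The sensor reports the block of the signal with a rate close to $\Lambda$, but does not store the result in its state. The bound $\Iu$ counts every report as new. In fact the reports are informative mainly when the signal crosses into another block, which yields about $L_1$ units of information. The sensor avoids most crossings by switching off, with a rate of order $L_1$, when the signal reaches depth one. Switching off this fast reveals about $L_2$ units. That can in turn be avoided by switching off with a rate of order $L_2$ at depth two, and so on.

To bound $\I$ from above we use trial rates. If $\hat w_j$ are any positive rates determined by the past of the sensor, one for each possible jump, then
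\begin{equation}
\I\le\Big\langle\sum_jd\big(w^X_{Yj}\|\hat w_j\big)\Big\rangle .
\label{trial}
\end{equation}
Indeed, by Eq.~(\ref{Ichi}) the right-hand side exceeds $\I$ by $\av{\sum_jd(\lambda_{Yj}(\mu)\|\hat w_j)}$.

Take a partition with blocks numbered $1,\dots,m$, let $b(\alpha)$ be the number of the block of $\alpha$, and take a distribution $\nu$, which may depend on $\Lambda$. Define
\begin{equation}
v^\alpha=\nu^\alpha+\frac1{L_{n_\alpha}},\qquad\phi^\beta=\sum_\alpha v^\alpha w^{\alpha\beta}.
\end{equation}
Put $\delta=\frac14\min_\alpha\pi^\alpha$, so that $\delta v^\alpha\le\pi^\alpha/2$ for large $\Lambda$. The sensor has the states $(\mathrm{on},z)$ and $(\mathrm{off},z)$, where $z$ is an integer modulo $m+1$. While $X=\alpha$, its transitions and their rates are
\begin{align}
(\mathrm{on},z)&\to(\mathrm{on},z+b(\alpha)):&&\Lambda',\nonumber\\
(\mathrm{on},z)&\to(\mathrm{off},z):&&\kappa^\alpha=\phi^\alpha/v^\alpha,\\
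(\mathrm{off},z)&\to(\mathrm{on},z+b(\alpha)):&&\frac{\delta v^\alpha\sum_\beta w^{\alpha\beta}}{\pi^\alpha-\delta v^\alpha}.\nonumber
\end{align}
We call the first kind of transition a report. Since $\kappa^\alpha\le CL_1$, the choice $\Lambda'=\Lambda-1-\max_\alpha\kappa^\alpha$ respects the bound on the escape rates and satisfies $\Lambda'\sim\Lambda$.

In the stationary state $z$ is uniform and independent of the other variables, and the probability of $(\alpha,\mathrm{on})$ is $\delta v^\alpha$. To check this, note that switching off removes the flux $\delta\phi^\alpha$ that signal jumps carry into $(\alpha,\mathrm{on})$, while switching on replaces the flux that they carry out. The balance of $(\alpha,\mathrm{off})$ then follows from that of $\pi$. Let $|v|=\sum_\alpha v^\alpha=1+o(1)$. Keeping only the reports in $\Iu$, we obtain
\begin{equation}
\Iu\ge\delta\,|v|\,\Lambda'H(v/|v|).
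\label{Iulow}
\end{equation}

Let $Z$ be the most recent nonzero increment of $z$, which is a function of the sensor's past. In the off states we use the trial rate $1$ for each of the $m$ possible jumps. In the on states we use $\Lambda'$ for the report with increment $Z$, and $1$ for every other report and for switching off.

The off states contribute at most $C$ to Eq.~(\ref{trial}). In an on state, the reports contribute $m-1$ if $b(X)=Z$, and $\Lambda'\ln\Lambda'+m-1$ otherwise. The second situation is entered only when the signal changes its block while the sensor is on, and it is left with rate at least $\Lambda'$. Its probability is therefore at most $(\delta/\Lambda')\sum_{n_\alpha=1}v^\alpha q_\alpha$. Switching off contributes
\begin{equation}
\delta\sum_\beta v^\beta d(\kappa^\beta\|1)\le C+\delta\sum_\beta\phi^\beta L_{n_\beta+1},
\end{equation}
because $\phi^\beta\le C$ and $v^\beta\ge1/L_{n_\beta}$. Altogether,
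\begin{equation}
\frac{\I}{\delta}\le C+L_1\sum_{n_\alpha=1}v^\alpha q_\alpha+\sum_{\alpha,\beta}v^\alpha w^{\alpha\beta}L_{n_\beta+1}.
\end{equation}
In the last sum, $n_\beta+1=n_\alpha$ for the outward transitions with $n_\alpha\ge2$. All other transitions have $n_\beta\ge n_\alpha$, and thus $L_{n_\beta+1}=o(L_{n_\alpha})$. The right-hand side is therefore $C+[1+o(1)]A(v)$. Since $A(v)\le A(\nu)+C$ and $A(\nu)$ diverges, we conclude that
\begin{equation}
\I\le[1+o(1)]\,\delta A(\nu).
\label{Iup}
\end{equation}

It remains to choose the partition and $\nu$. For odd $D$, take a partition that attains $r$. In each block of depth $\ell$, put the weight $e^{-q_B/r}$ on a deepest state with $q_\alpha=q_B$. By Eq.~(\ref{rodd}) this is a distribution, and $A(\nu)=rL_\ell H(\nu)$. Moreover, $H(v/|v|)\to H(\nu)>0$.

For even $D$, take a pair $(\alpha,\beta)$ that attains the minimum in Eq.~(\ref{reven}). Let the two blocks be the ball of radius $\ell$ around $\alpha$ and its complement. Then $n_\alpha=\ell+1$, $n_\beta=\ell$ and $q_\beta=r$. Put the weight $\eta=L_{\ell+1}^2/L_\ell$ on $\beta$ and the rest on $\alpha$. All states of the second block have depth at most $\ell$, so its $v$-weight is $\eta+O(1/L_\ell)\sim\eta$. Consequently
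\begin{equation}
A(\nu)\sim r\eta L_\ell,\qquad H(v/|v|)\sim\eta\ln\frac1\eta\sim\eta L_{\ell+1}.
\end{equation}
In both cases Eqs.~(\ref{Iulow}) and (\ref{Iup}) give $\I/\Iu\le[r+o(1)]G/\Lambda$.

To make all rates positive, and hence the entropy production finite, add a small rate $\zeta$ to every transition between distinct sensor states. Give the newly created transitions the trial rate $\zeta$ and let them leave $Z$ unchanged. The finite chain $(X,Y,Z)$ has a unique stationary distribution at $\zeta=0$. Both $\Iu$ and the right-hand side of Eq.~(\ref{trial}) are therefore continuous at $\zeta=0$, and a sufficiently small $\zeta(\Lambda)$ preserves the estimates. The sensor has $2m+2\le2\Omega+2$ states. This completes the proof of Theorem \ref{th2}.

\section{Equilibrium networks}
\label{sec6}

A network with zero entropy production can have $\I>0$ \cite{bhs}. It cannot, however, select the signal states in which it measures, as the sensors of section \ref{sec5} do. This removes the iterated logarithms. For a partition with at least two blocks, let
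\begin{equation}
\Phi=\sum_{n_\alpha=1}\pi^\alpha q_\alpha
\end{equation}
be the mean rate with which the signal changes its block, and let $r_{\rm eq}$ be the minimum of $\Phi/H(\pi)$ over these partitions.

\begin{theorem}\label{th3}
Let the signal obey detailed balance. If the infimum defining $\varrho$ is restricted to sensors for which the joint process obeys detailed balance, it equals $[r_{\rm eq}+o(1)](\ln\Lambda)/\Lambda$ as $\Lambda\to\infty$.
\end{theorem}

\pf Detailed balance for the signal jumps at fixed $i$ reads $\nu_i^\alpha w^{\alpha\beta}=\nu_i^\beta w^{\beta\alpha}$, which forces $\nu_i=\pi$. For every partition,
\begin{equation}
r_{\rm eq}L_1H(\pi)\le L_1\Phi\le A(\pi).
\end{equation}
With this inequality in place of Lemma \ref{le3}, the proof of Eq.~(\ref{state}) holds with $rG$ replaced by $r_{\rm eq}L_1$. This gives the lower bound.

Conversely, take an optimal partition with $m$ blocks. Let the sensor be an integer $z$ modulo $2m+1$ that jumps to $z\pm b(X)$, with rate $\Lambda/2$ for each sign. The product of $\pi$ and the uniform distribution satisfies detailed balance, and $\Iu=\Lambda H(\pi)$. Let $Z\in\{1,\dots,m\}$ be the size of the last jump. Use the trial rate $\Lambda/2$ for the increments $\pm Z$ and $1/2$ for all others. The sum in Eq.~(\ref{trial}) is $m-1$ if $b(X)=Z$ and $\Lambda\ln\Lambda+m-1$ otherwise. As in section \ref{sec5}, the second case has probability at most $\Phi/\Lambda$. Hence $\I\le\Phi\ln\Lambda+m-1$.\fp

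For $N$ independent receptors, $r_{\rm eq}=\gamma/\ln2$ for every $N$. Indeed, the entropy of a function of independent variables is at most the sum of its conditional entropies given all variables but one. For the block number, this sum equals $\Phi\ln2/\gamma$, and equality holds when the blocks are defined by a single receptor. Comparison with Eq.~(\ref{receptors}) shows that driving does not change the asymptotic worst case for one receptor. For two or more receptors it lowers $\I/\Iu$ by a diverging factor.

\section{Conclusion}
\label{sec7}

For a fixed signal of the class considered here and large $\Lambda$, no upper bound on the rate of mutual information can improve on $\Iu$ by more than a factor $[1+o(1)]\Lambda/(rG)$, and there are small sensors for which this entire factor is available. The worst case arises from sensors that repeat a measurement without storing its outcome, and that stop measuring when the outcome is about to change. The diameter of the signal's graph counts how many warnings such a sensor can receive.

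Iterated logarithms grow very slowly, so Theorem \ref{th2} describes the structure of the worst case rather than its value at realistic rates. At such rates Eq.~(\ref{finite}) is the usable guarantee, and the exact function $\varrho(\Lambda)$ remains unknown even for a two-state signal. Our exact calculation of $\I$ relies on the reflection property of the toy model. It does not cover the phosphorylation model of Ref.~\cite{bhs} or general networks, for which the problem posed there stays open. It would also be interesting to know the analogue of Theorem \ref{th2} for the bound of Ref.~\cite{bhs2}, which allows the sensor to act back on the signal.

\end{document}
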